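# ON THE PART OF THE EFFICIENT FRONTIER MISSED BY EXPONENTIAL SCALARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini, Marchi and Martein showed that, under a second order condition, an efficient point of a nonconcave multiobjective problem solves a scalar problem of exponential kind when the parameter $\mu$ is large. We drop the second order condition and determine how much of the efficient frontier can be missed for a given $\mu$.

Let the $s\ge2$ objectives be of class $C^\rho$, and let the feasible set be a finite union of $C^\rho$ images of an $n$-dimensional cube, with $\rho\ge2$ and $\rho>n-s+2\ge1$. We prove that, among the efficient values whose trade-offs are bounded by a given constant, those which are not reached exactly have $(s-1)$-dimensional measure $O(\mu^{-\theta})$, where $\theta=1-(n-s+2)/\rho$. When the trade-off bound is at least $2s$, this order is attained in the worst case for all such $n,s,\rho$. The upper estimate also holds for weighted exponential sums and weighted power sums.

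## 1. Introduction

A weighted sum of the objectives reaches only those efficient values at which the image of the problem has a supporting hyperplane. To reach other values, Cambini, Marchi and Martein [3] replaced the hyperplane with a level set of the function $\sum_i\lambda_iu_ie^{-\mu u_i}$. Their main result, Theorem 4.3 of [3], states that an efficient point solves the resulting scalar problem for some $\mu$, provided that a second order condition holds at every feasible point with the same image. It does not say how many efficient points satisfy the condition, nor how $\mu$ should be chosen.

Related results were later obtained for power transformations by Li [8] and by Goh and Yang [7], for exponential transformations by Li and Biswal [9], and for the smooth Tchebycheff function by Lin et al. [10]. They rest on differentiability assumptions on the efficient frontier itself, which can have corners even when the data are polynomial. Neussel and Stein [11] work under less restrictive assumptions. For properly efficient points, they give a value of the weighted norm parameter which ensures approximation within a prescribed tolerance. As far as we know, these works do not estimate the part of the frontier which is not reached exactly.

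In this paper we find the order of this part, assuming only smoothness of the data. Suppose that the $s$ objectives are of class $C^\rho$ and that the feasible set is a finite union of $C^\rho$ images of an $n$-dimensional cube, with $\rho\ge2$ and $\rho>n-s+2\ge1$. Let $\mathbf F_M$ be the set of efficient values with trade-offs at most $M$, and let $\mathbf R_\mu$ be the set of values reached with parameter $\mu$. We prove (Theorem 4.2) that

$$\mathcal H^{s-1}(\mathbf F_M\setminus\mathbf R_\mu)\le C\left(\frac{M^3}{\mu}\right)^{\theta},\qquad \theta=1-\frac{n-s+2}{\rho},$$

where $\mathcal H^{s-1}$ is Hausdorff measure. For $M\ge2s$ the order in $\mu$ is the best possible, even if other smooth increasing scalarizing functions with curvature of order $\mu$ are allowed (Theorem 5.1). The result is an estimate in measure, so it does not decide whether one prescribed point is reached. We do not claim that the dependence on $M$ is optimal.

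Our approach combines two known methods. The first is Yomdin's quantitative form of Sard's theorem [17, 18], in which a map is replaced by its Taylor polynomials on small balls. The second is the method of sliding paraboloids from elliptic equations [2, 14]. The main new step is a second order version of Yomdin's estimate, which controls the curvature of the image directly (Theorems 3.1 and 3.2). Separation by paraboloids goes back, in optimization, to Rockafellar's work on augmented Lagrangians [12]. Our lower bounds use a finite version of Whitney's construction [15].

## 2. Statement of the problem

We study the problem

$$P:\ \max\ \varphi(x)=(\varphi_1(x),\dots,\varphi_s(x)),\qquad x\in X,$$

where $s\ge2$, $X$ is a compact subset of an open set $A$ of a Euclidean space, and $\varphi$ is continuous on $A$. Set $\mathbf K=\varphi(X)$. For $x^0\in X$ set

$$y=\varphi(x^0),\qquad f=\varphi-y,\qquad E(x^0)=\{x\in X:f(x)=0\}.$$

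The point $x^0$ and its value $y$ are efficient if $(\mathbf K-y)\cap\mathbb R^s_+=\{0\}$.

A *weight vector* is a vector $\lambda\in\mathbb R^s_+$ with $\sum_i\lambda_i=1$. The scalar problem introduced in [3] is

$$P(\lambda,\mu):\ \max\ w_{\lambda\mu}(f(x)),\quad x\in X,\qquad\text{where}\quad w_{\lambda\mu}(u)=\sum_{i=1}^s\lambda_iu_ie^{-\mu u_i}.$$

We write $|u|$ for the Euclidean norm and $u^+,u^-$ for the positive and negative parts of $u$. We will compare three subsets of $\mathbf K$.

- For $\mu>0$, $\mathbf R_\mu$ is the set of the $y$ for which some weight vector gives $w_{\lambda\mu}(u)\le0$ for all $u\in\mathbf K-y$. This means that $x^0$ solves $P(\lambda,\mu)$.
- For $M\ge1$, $\mathbf F_M$ is the set of the $y$ such that $\|u^+\|_\infty\le M\|u^-\|_\infty$ for all $u\in\mathbf K-y$. It is compact, and it consists of the properly efficient values with trade-off bound $M$ in the sense of Geoffrion [6].
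- For $\kappa>0$, $\mathbf Q_\kappa$ is the set of the $y$ for which some weight vector gives $\lambda\cdot u\le\kappa|u|^2$ for all sufficiently small $u\in\mathbf K-y$.

The next theorem relates exponential separation to quadratic separation.

**Theorem 2.1:**

i) Let $y=\varphi(x^0)$ be efficient, let $\lambda$ be a weight vector with positive components, and let $\mu>0$. If

$$\lambda\cdot u\le\frac\mu2\sum_{i=1}^s\lambda_i(u_i^-)^2\qquad\forall u\in\mathbf K-y,\tag{2.1}$$

then the set of optimal solutions of $P(\lambda,\mu)$ is $E(x^0)$.

ii) $\mathbf R_\mu\subset\mathbf Q_{2\mu}$.

**Proof:** i) For every real $z$ we have $ze^{-\mu z}\le z-\mu(z^-)^2$. Hence (2.1) gives $w_{\lambda\mu}(u)\le-\frac\mu2\sum_i\lambda_i(u_i^-)^2$ on $\mathbf K-y$. By efficiency, the right-hand side is negative unless $u=0$.

ii) For $|z|\le1/\mu$ we have $ze^{-\mu z}\ge z-2\mu z^2$. Thus $w_{\lambda\mu}(u)\le0$ and $|u|\le1/\mu$ imply $\lambda\cdot u\le2\mu|u|^2$. ♦

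**Remark 2.1:** Let $y$ maximize on $\mathbf K$ any $C^2$ function whose gradient at $y$ is a weight vector and whose Hessian at $y$ has norm less than $2\kappa$. By Taylor's formula $y\in\mathbf Q_\kappa$. A point outside $\mathbf Q_\kappa$ is therefore missed by all such scalarizations.

The following example shows why we consider positive weights and bounded trade-offs.

**Example 2.1:** i) Let $X=[-1,2]$, $\varphi(x)=(x^3-x^2,-x)$ and $x^0=0$. This point is efficient, $E(x^0)=\{0\}$, and the second order condition of [3] holds with the multiplier $\lambda=(1,0)$. Nevertheless $w_{\lambda\mu}(f(2))>0$ for every $\mu$. So Theorem 4.3 of [3] has to be read with positive multipliers.

ii) Let $\chi\ge0$ be a $C^\infty$ function whose zero set is a nowhere dense compact set $Z\subset(0,1)$ of positive measure. Take $X=[0,1]$ and $\varphi(x)=(x,-\int_0^x\chi)$. Every point is efficient. If $x^0\in Z$ solved $P(\lambda,\mu)$, stationarity would force $\lambda=(0,1)$, and then $w_{\lambda\mu}(f(x))>0$ for $x<x^0$. Hence efficient values with unbounded trade-offs can form a set of positive length which is never reached.

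Write $\rho=k+\alpha$, with $k\ge1$ an integer and $0<\alpha\le1$. A map is of class $C^\rho$ if its derivatives of order $k$ are locally Hölder with exponent $\alpha$. For integer $\rho$ this includes the maps with $\rho$ continuous derivatives. Given an integer $n\ge s-1$, set

$$d=s-1,\qquad m=n-d+1=n-s+2,\qquad\theta=1-\frac m\rho,\qquad L=\sqrt s.$$

In Sections 3 and 4 we make the following assumption.

**(H)** We have $\rho\ge2$ and $\rho>m$. The map $\varphi$ is of class $C^\rho$, and $X=\bigcup_{j=1}^N\pi_j([-1,1]^n)$, where each $\pi_j$ is a $C^\rho$ map from a neighbourhood of the cube into $A$.

Under (H) we have $0<\theta<1$. The letter $C$ will denote constants which depend only on $n,s,\rho,N$ and on a bound for the $C^\rho$ norms of the maps $\varphi\circ\pi_j$ on the cube. Lebesgue measure in $\mathbb R^d$ is denoted by $\operatorname{vol}$.

**Remark 2.2:** The condition on $X$ holds for polytopes of dimension $n$. By the inverse function theorem, it holds for compact $n$-dimensional sets defined by $C^\rho$ equalities and inequalities whose active gradients are linearly independent. It also holds for every compact semialgebraic set of dimension $n$, since such a set is an analytic image of a compact analytic manifold of the same dimension [1, Theorem 0.1].

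## 3. Local estimates in the image space

Our first aim is to show that, outside a small set, the frontier cannot bend sharply downwards. In Section 4 we will deduce that it can rarely bend sharply upwards, which is what separation requires.

Choose an orthonormal basis of $\mathbb R^s$ whose last vector is $(1,\dots,1)/\sqrt s$. Let $\langle t,\eta\rangle$ denote the point with coordinates $t\in\mathbb R^d$, $\eta\in\mathbb R$ in this basis. Components $u_i$ always refer to the original basis, so that $\sum_iu_i=\sqrt s\,\eta$ when $u=\langle t,\eta\rangle$.

Composing each $\varphi\circ\pi_j$ with $(x_1,\dots,x_n)\mapsto(\sin x_1,\dots,\sin x_n)$, we obtain

$$\mathbf K=\{\langle g(x),h(x)\rangle:x\in\Omega\}.$$

Here $\Omega$ is a disjoint union of $N$ copies of $\mathbb R^n$, and $g:\Omega\to\mathbb R^d$, $h:\Omega\to\mathbb R$ are periodic with $C^\rho$ norms at most $C$. In this section $x$ denotes a point of $\Omega$.

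We call $(x,p)\in\Omega\times\mathbb R^d$ a *critical pair* if $|p|\le L$ and $\nabla h(x)=Dg(x)^Tp$. A critical pair is *$\tau$-regular* if for every sufficiently small $\omega\in\mathbb R^d$ there is $x'\in\Omega$ such that

$$g(x')=g(x)+\omega,\qquad h(x')\ge h(x)+p\cdot\omega-\tau|\omega|^2.\tag{3.1}$$

Let $S_\tau$ be the set of the values $g(x)$ of the critical pairs which are not $\tau$-regular.

### 3.1 Polynomial maps

We use the following standard facts on semialgebraic sets [4].

- A set defined by a first order formula in polynomial inequalities can be described by the signs of finitely many polynomials.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a cube is $C^1$ on an open subset of full measure.
- In a semialgebraic family of functions of one variable, the domain of each function splits into a uniformly bounded number of points and of intervals on which the function is continuous and monotone.

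Let $(G,H):\mathbb R^n\to\mathbb R^d\times\mathbb R$ be a polynomial map of degree at most $k$, and set

$$\xi(\zeta,p)=\nabla H(\zeta)-DG(\zeta)^Tp,\qquad\mathcal A(\zeta,p)=D^2H(\zeta)-\sum_{i=1}^dp_iD^2G_i(\zeta).$$

Let $\Sigma$ be the set of the pairs $(\zeta,p)$ with $|\zeta|\le1$, $|p|\le L$ and $|\xi(\zeta,p)|\le1+L$ for which no $n\times d$ matrix $J$ satisfies

$$DG(\zeta)J=I,\qquad\|J\|\le\tfrac12,\qquad\|J^T\mathcal A(\zeta,p)J\|\le1.\tag{3.2}$$

Finally, set $Y=\{G(\zeta):(\zeta,p)\in\Sigma\}$. It is essential that the constants in the next theorem do not depend on the coefficients of $G$ and $H$.

**Theorem 3.1:** There are $c$ and $\Delta$, depending only on $n,s,k$, such that $Y$ lies within distance $c$ of the zero set of a nonzero polynomial of degree at most $\Delta$.

**Proof:** Regard the coefficients of $G$ and $H$ as parameters. Then the sets $\Sigma$ and $Y$ form semialgebraic families. Choose $(\zeta(t),p(t))\in\Sigma$ with $G(\zeta(t))=t$ for $t\in Y$, semialgebraically in $t$ and in the parameters, and put

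$$\Gamma(t)=\big(\zeta(t),\,p(t),\,\xi(\zeta(t),p(t))\big).$$

Each component of $\Gamma$ is bounded by $1+L$. On every segment of $Y$ parallel to a coordinate axis it has at most $N_0$ intervals of monotonicity, where $N_0$ depends only on $n,s,k$.

Suppose that $Y$ contains a cube of side $\ell$ with edges parallel to the axes. By Fubini's theorem, the integral of each $|\partial_j\Gamma_i|$ over the cube is at most $2(1+L)N_0\ell^{d-1}$. Hence there is an interior point near which $\Gamma$ is $C^1$ and at which

$$\|D\zeta\|,\ \|Dp\|,\ \|D\xi\|\le C_1/\ell.$$

Here derivatives are taken with respect to $t$, and $C_1$ depends only on $n,s,k$.

Set $J=D\zeta$ at this point. Differentiating $G(\zeta(t))=t$ and the definition of $\xi$, we get

$$DG\,J=I,\qquad D\xi=\mathcal AJ-DG^TDp.$$

Multiplying the second identity by $J^T$ gives

$$J^T\mathcal AJ=J^TD\xi+Dp,\qquad\text{so that}\qquad\|J^T\mathcal AJ\|\le\frac{C_1^2}{\ell^2}+\frac{C_1}{\ell}.$$

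If $\ell=2C_1$, then $J$ satisfies (3.2), against the definition of $\Sigma$. So $Y$ contains no such cube of side $2C_1$, and every point of $Y$ is within $c=\sqrt d\,C_1$ of the boundary of $Y$.

Now $Y$ is described by the signs of a bounded number of polynomials in $t$ of bounded degree. Let $\Pi$ be the product of those which are not identically zero. Near a point where $\Pi\ne0$ all the signs are constant, so the boundary of $Y$ is contained in $\Pi^{-1}(0)$. ♦

### 3.2 Maps of class $C^\rho$

We need the following consequence of Wongkew's theorem [16]. Let $\Pi$ be a nonzero polynomial on $\mathbb R^d$ of degree at most $\Delta$, and let $0<\varepsilon\le R$. Then the points of a ball of radius $R$ which are within $\varepsilon$ of $\Pi^{-1}(0)$ have volume at most $C(d,\Delta)\,\varepsilon R^{d-1}$.

**Theorem 3.2:** Under (H), for every $\tau\ge1$,

$$\operatorname{vol}\{z\in\mathbb R^d:\operatorname{dist}(z,S_\tau)\le2L/\tau\}\le C\tau^{-\theta}.$$

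**Proof:** For $x_0\in\Omega$ and $0<r\le1$ set $\delta=C_0r^\rho$ and

$$\hat g(\zeta)=g(x_0+r\zeta)/\delta,\qquad\hat h(\zeta)=h(x_0+r\zeta)/\delta.$$

Write $\hat g=G+g_1$ and $\hat h=H+h_1$, where $G,H$ are the Taylor polynomials of degree $k$ at $0$. Since $\rho\ge2$, Taylor's formula allows us to fix $C_0\ge9(1+L)$, independent of $x_0$ and $r$, with the following property. On $|\zeta|\le2$, the remainders $g_1,h_1$, their first derivatives, and the Lipschitz constants of these derivatives are all bounded by $1$.

Given $\tau\ge1$, choose $r\le1$ so that $\delta=9(1+L)/\tau$.

Let $(x,p)$ be a critical pair with $x=x_0+r\zeta$, $|\zeta|\le1$. The function $\Phi=\hat h-p\cdot\hat g$ has zero gradient at $\zeta$, so

$$|\xi(\zeta,p)|=|\nabla h_1(\zeta)-Dg_1(\zeta)^Tp|\le1+L.$$

We claim that $(x,p)$ is $\tau$-regular whenever $(\zeta,p)\notin\Sigma$. In this case there is a matrix $J$ satisfying (3.2). The derivative at $0$ of $v\mapsto\hat g(\zeta+Jv)$ is $I+Dg_1(\zeta)J$, whose inverse has norm at most $2$. By the inverse function theorem, for every small $\omega$ there is $v$ with

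$$\hat g(\zeta+Jv)=\hat g(\zeta)+\omega/\delta,\qquad|v|\le3|\omega|/\delta.$$

Expanding separately the polynomial part and the remainder of $\Phi$, and using $\nabla\Phi(\zeta)=0$, we obtain for small $v$

$$|\Phi(\zeta+Jv)-\Phi(\zeta)|\le\tfrac12|v|^2+O(|v|^3)+\tfrac{1+L}{2}|Jv|^2\le(1+L)|v|^2.$$

Thus $x'=x_0+r(\zeta+Jv)$ satisfies $g(x')=g(x)+\omega$ and

$$h(x')-h(x)-p\cdot\omega\ge-\delta(1+L)|v|^2\ge-\tau|\omega|^2.$$

This proves the claim.

Consequently, if $(x,p)$ is not $\tau$-regular then $G(\zeta)\in Y$. By Theorem 3.1 and $|g_1|\le1$, the value $g(x)$ is then within $(c+1)\delta$ of the zero set of the polynomial $t\mapsto\Pi(t/\delta)$. It is also within $Cr$ of $g(x_0)$. Since $2L/\tau\le\delta\le C_0r$, Wongkew's estimate shows that the $2L/\tau$-neighbourhood of all these values has volume at most $C\delta r^{d-1}$.

By periodicity, $Cr^{-n}$ balls of radius $r$ account for the whole of $S_\tau$. The total volume is at most

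$$C\delta r^{d-1-n}=C\delta r^{-m}\le C\delta^{1-m/\rho}\le C\tau^{-\theta}.\qquad ♦$$

We now place the efficient frontier on the graph of a function defined on the whole of $\mathbb R^d$:

$$V(t)=\max_{x\in\Omega}\{h(x)-L|t-g(x)|\}.$$

**Theorem 3.3:** Assume (H).

i) $V$ is Lipschitz with constant $L$. If $\langle t,\eta\rangle\in\mathbf K$ then $\eta\le V(t)$, with equality when $\langle t,\eta\rangle$ is efficient.

ii) If $\operatorname{dist}(t,S_\tau)>L/\tau$, there is $p\in\mathbb R^d$ such that, for all sufficiently small $\omega$,

$$V(t+\omega)\ge V(t)+p\cdot\omega-\tau|\omega|^2.\tag{3.3}$$

**Proof:** i) Only the equality needs a proof. If $y=\langle t,\eta\rangle$ and $V(t)>\eta$, there is $u=\langle\omega,\eta'\rangle\in\mathbf K-y$ with $\eta'>\sqrt s\,|\omega|$. Then $u_i\ge\eta'/\sqrt s-|\omega|>0$ for every $i$, so $y$ is not efficient.

ii) Let $x$ attain the maximum which defines $V(t)$, and set $\sigma=|t-g(x)|$. If $\sigma>0$, differentiation shows that $(x,p)$ is a critical pair for $p=L(g(x)-t)/\sigma$. If $\sigma=0$, maximality gives $\nabla h(x)\cdot v\le L|Dg(x)v|$ for all $v$. Then $Dg(x)v\mapsto\nabla h(x)\cdot v$ is a well defined linear functional of norm at most $L$, and again there is a critical pair $(x,p)$.

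Suppose that $\sigma\le L/\tau$. Then $g(x)\notin S_\tau$, so the pair is $\tau$-regular. With $x'$ as in (3.1),

$$V(t+\omega)\ge h(x')-L\sigma\ge V(t)+p\cdot\omega-\tau|\omega|^2.$$

Suppose instead that $\sigma>L/\tau$. The inequality $|a+\omega|\le|a|+a\cdot\omega/|a|+|\omega|^2/(2|a|)$, with $a=t-g(x)$, gives

$$V(t+\omega)\ge h(x)-L|t+\omega-g(x)|\ge V(t)+p\cdot\omega-\frac{L}{2\sigma}|\omega|^2,$$

and (3.3) follows. ♦

## 4. Global exponential separation

Let $D\subset\mathbb R^d$ be a closed ball of radius at most $C$ which contains $g(\Omega)$. Let $T_\kappa$ be the set of the points $t$ for which there is $p$ with

$$V(t+\omega)\le V(t)+p\cdot\omega+\kappa|\omega|^2\qquad\forall\omega\in\mathbb R^d.\tag{4.1}$$

Any such $p$ satisfies $|p|\le L$, so $T_\kappa$ is closed. The next theorem turns the local lower estimate (3.3) into the global upper estimate (4.1).

**Theorem 4.1:** Under (H), $\operatorname{vol}(D\setminus T_\kappa)\le C\kappa^{-\theta}$ for every $\kappa\ge1$.

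**Proof:** Define

$$U(z)=\max_t\{V(t)-\kappa|t-z|^2\},\qquad\phi(z)=\frac{U(z)}{2\kappa}+\frac{|z|^2}{2}.$$

The function $\phi$ is finite and convex, since it is the maximum of the affine functions $z\mapsto t\cdot z+V(t)/(2\kappa)-|t|^2/2$. Where $\phi$ is differentiable, the maximizer is $t=\nabla\phi(z)$. This point satisfies (4.1) with $p=2\kappa(t-z)$. Moreover $\kappa|t-z|^2\le V(t)-V(z)\le L|t-z|$, so $|t-z|\le L/\kappa$.

By Alexandrov's theorem [13, Theorem 13.51], at almost every $z$ the function $\phi$ has a second order expansion with a matrix $D^2\phi(z)\ge0$, and this matrix is the derivative of $\nabla\phi$ relative to its domain.

Let $D_0$ be the set of such points of $D$ at which $\det D^2\phi>0$. The map $\nabla\phi$ is injective on $D_0$, because $\phi$ is affine on a segment whose endpoints have the same gradient. Also, $D_0$ is a countable union of measurable sets on which $\nabla\phi$ is Lipschitz, so the area formula applies [5, 3.1.8 and 3.2.5]. Let $D'$ be the ball $D$ with its radius increased by $L/\kappa$. Since $\nabla\phi(D_0)\subset T_\kappa\cap D'$, we get

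$$\operatorname{vol}(T_\kappa\cap D')\ge\int_D\det D^2\phi\ge\operatorname{vol}(D)-d\int_D\varepsilon(z)\,dz.\tag{4.2}$$

Here $\varepsilon(z)$ is the least number in $[0,1]$ such that $D^2\phi(z)\ge(1-\varepsilon(z))I$.

It remains to estimate the last integral. Let $1\le\tau\le\kappa$, and let $z$ be a point of second order differentiability with $\operatorname{dist}(z,S_\tau)>2L/\tau$. Then $t=\nabla\phi(z)$ satisfies $\operatorname{dist}(t,S_\tau)>L/\tau$. By (3.3), for some $p$ and all small $\omega$,

$$U(z+\omega)\ge V(t+\omega)-\kappa|t-z|^2\ge U(z)+p\cdot\omega-\tau|\omega|^2.$$

Therefore $D^2U(z)\ge-2\tau I$, that is, $\varepsilon(z)\le\tau/\kappa$. By Theorem 3.2 the set where $\varepsilon>\tau/\kappa$ has volume at most $C\tau^{-\theta}$. Since $\theta<1$,

$$\int_D\varepsilon=\frac1\kappa\int_0^\kappa\operatorname{vol}\{z\in D:\varepsilon(z)>\tau/\kappa\}\,d\tau\le\frac1\kappa\left(\operatorname{vol}(D)+C\int_1^\kappa\tau^{-\theta}d\tau\right)\le C\kappa^{-\theta}.$$

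Together with (4.2), this gives

$$\operatorname{vol}(D\setminus T_\kappa)\le\operatorname{vol}(D')-\operatorname{vol}(T_\kappa\cap D')\le\operatorname{vol}(D')-\operatorname{vol}(D)+C\kappa^{-\theta}\le C\kappa^{-\theta}.\qquad ♦$$

We can now prove the main result. One exceptional set serves for all trade-off bounds.

**Theorem 4.2:** Assume (H). For every $\mu_0>0$ there is a set $\mathbf N\subset\mathbb R^s$ with

$$\mathcal H^{s-1}(\mathbf N)\le C\mu_0^{-\theta}$$

and with the following property. If $M\ge1$ and $\varphi(x^0)\in\mathbf F_M\setminus\mathbf N$, there is a weight vector $\lambda$, with all $\lambda_i\ge1/(sM)$, such that for every $\mu\ge M^3\mu_0$ inequality (2.1) holds and the set of optimal solutions of $P(\lambda,\mu)$ is $E(x^0)$. In particular,

$$\mathcal H^{s-1}(\mathbf F_M\setminus\mathbf R_\mu)\le C\left(\frac{M^3}{\mu}\right)^{1-\frac{n-s+2}{\rho}}\qquad\forall M\ge1,\ \forall\mu>0.\tag{4.3}$$

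**Proof:** By Theorem 3.3, $\mathbf F_M$ is the graph of $V$ over a compact set $A_M\subset D$. Set $\kappa=\mu_0/(2s^2)$. If $\kappa<1$, take for $\mathbf N$ the graph of $V$ over $D$; then there is nothing more to prove.

Let $\kappa\ge1$. Let $Z$ consist of the points at which $V$ is not differentiable, together with the points which belong to $A_j$, for some integer $j\geq1$, without being density points of $A_j$. By the theorems of Rademacher and Lebesgue, $\operatorname{vol}(Z)=0$. Let $\mathbf N$ be the graph of $V$ over $(D\setminus T_\kappa)\cup Z$. Since $V$ is Lipschitz, Theorem 4.1 gives the required bound for its measure.

Take $y=\langle t,V(t)\rangle\in\mathbf F_M\setminus\mathbf N$. Then (4.1) holds, necessarily with $p=\nabla V(t)$. Set $\lambda=\langle-p,1\rangle/\sqrt s$, so that $\sum_i\lambda_i=1$. For $u=\langle\omega,\eta\rangle\in\mathbf K-y$ we have $\eta\le V(t+\omega)-V(t)$, and hence

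$$\lambda\cdot u=(\eta-p\cdot\omega)/\sqrt s\le\kappa|u|^2.\tag{4.4}$$

Next we bound the components of $\lambda$ from below. Every vector orthogonal to $\lambda$ has the form $u=\langle\omega,p\cdot\omega\rangle$. Since $t$ is a density point of $A_{\lceil M\rceil}$, there are points $t_l$ of this set and numbers $\varepsilon_l\downarrow0$ with $(t_l-t)/\varepsilon_l\to\omega$. The points $y_l=\langle t_l,V(t_l)\rangle$ belong to $\mathbf K$, and $(y_l-y)/\varepsilon_l\to u$. As $y\in\mathbf F_M$, passing to the limit gives

$$\|u^+\|_\infty\le M\|u^-\|_\infty\qquad\text{whenever }\lambda\cdot u=0.$$

Let $\lambda_j\ge1/s$ be the largest component of $\lambda$. For $i\ne j$, apply this inequality to the vector with $u_i=\lambda_j$, $u_j=-\lambda_i$ and all other components zero. We find $\lambda_j\le M\max\{\lambda_i,0\}$, so $\lambda_i\ge1/(sM)$.

Finally, for $u\in\mathbf K-y$,

$$|u|^2\le sM^2\|u^-\|_\infty^2\le s^2M^3\sum_i\lambda_i(u_i^-)^2.$$

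Inserting this in (4.4), we obtain (2.1) for every $\mu\ge2s^2M^3\kappa=M^3\mu_0$, and Theorem 2.1 applies. The choice $\mu_0=\mu/M^3$ gives (4.3). ♦

Inequality (2.1) yields the same estimate for the exponential and power transformations.

**Corollary 4.1:** Assume (H), and let $x^0$ and $\mu$ be as in Theorem 4.2, that is, $\varphi(x^0)\in\mathbf F_M\setminus\mathbf N$ and $\mu\ge M^3\mu_0$. Let $y^*\in\mathbb R^s$ and $b$ satisfy $0<y_i^*-\varphi_i(x)\le b$ for all $i$ and all $x\in X$, and let $q\ge\max\{2,1+b\mu\}$. Then, for suitable positive coefficients $\lambda_i'$ and $\lambda_i''$, the point $x^0$ minimizes on $X$ both

$$\sum_{i=1}^s\lambda_i'e^{-\mu\varphi_i(x)}\qquad\text{and}\qquad\sum_{i=1}^s\lambda_i''\,(y_i^*-\varphi_i(x))^q.$$

**Proof:** Put $u=f(x)$ and take $\lambda_i'=\lambda_ie^{\mu y_i}$. Since $e^{-z}\ge1-z+(z^-)^2/2$, inequality (2.1) gives $\sum_i\lambda_ie^{-\mu u_i}\ge1$, which is the value at $x^0$.

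For the second function set $b_i=y_i^*-y_i$ and $\lambda_i''=\lambda_ib_i^{1-q}$. For $z\le1$ and $q\ge2$ we have $(1-z)^q\ge1-qz+\frac{q(q-1)}2(z^-)^2$. Therefore

$$\sum_i\lambda_ib_i(1-u_i/b_i)^q\ge\sum_i\lambda_ib_i-q\left(\lambda\cdot u-\frac{q-1}{2b}\sum_i\lambda_i(u_i^-)^2\right)\ge\sum_i\lambda_ib_i,$$

and the last sum is again the value at $x^0$. ♦

## 5. Sharpness of the estimate

The exponent in (4.3) suggests that a $C^\rho$ problem can place about $\delta^{-m/\rho}$ folds of width $\delta$ on its frontier. We now construct such problems. In this section $X=[0,1]^n$, and the constants $B,C,c>0$ depend only on $n,s,\rho$.

**Theorem 5.1:** Let $s\ge2$, $n\ge s-1$ and $\rho>m$.

i) There are $B$ and $c$ such that, for every $\kappa\ge1$, some problem with $\|\varphi\|_{C^\rho}\le B$ satisfies

$$\mathcal H^{s-1}(\mathbf F_{2s}\setminus\mathbf Q_\kappa)\ge c\,\kappa^{-\theta}.$$

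ii) There is a single problem of class $C^\rho$ which satisfies

$$\mathcal H^{s-1}(\mathbf F_{2s}\setminus\mathbf Q_\kappa)\ge c\,\kappa^{-\theta}(\log\kappa)^{-2\rho-2}\qquad\forall\kappa\ge2.$$

**Proof:** We first reduce both statements to a construction in the plane. Let $v:\mathbb R\to\mathbb R$ be Lipschitz with constant $1/(2s)$, and let $(a,b):[0,1]^m\to\mathbb R^2$ satisfy $b\le v(a)$. Suppose that the image of $(a,b)$ contains the graph of $v$ over an open interval $I$ on which $v$ is $C^2$. Since $n=m+d-1$, we can define

$$\varphi(x,x')=\langle(a(x),x'),\,b(x)\rangle,\qquad x\in[0,1]^m,\ x'\in[0,1]^{d-1}.$$

We claim that

$$\mathcal H^{s-1}(\mathbf F_{2s}\setminus\mathbf Q_\kappa)\ge\text{length of }\{t\in I:v''(t)>4\sqrt s\,\kappa\}.\tag{5.1}$$

Let $y=\langle(t,x'),v(t)\rangle$ with $t\in I$. Every $u=\langle\omega,\eta\rangle\in\mathbf K-y$ has $\eta\le|\omega|/(2s)$, so that $\sum_iu_i\le\frac12\|u\|_\infty$. If $\|u^+\|_\infty>\|u^-\|_\infty$, this gives $\|u^+\|_\infty-s\|u^-\|_\infty\le\frac12\|u^+\|_\infty$. Hence $y\in\mathbf F_{2s}$.

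Suppose that also $y\in\mathbf Q_\kappa$. For small $z>0$ the two vectors $\langle(\pm z,0),\,v(t\pm z)-v(t)\rangle$ belong to $\mathbf K-y$ and have squared norm at most $2z^2$. Adding the two inequalities $\lambda\cdot u\le\kappa|u|^2$, we get

$$v(t+z)+v(t-z)-2v(t)\le4\sqrt s\,\kappa z^2,$$

so $v''(t)\le4\sqrt s\,\kappa$. Since orthogonal projection does not increase measure, (5.1) follows.

i) Fix an integer $\nu\ge1$ and set

$$\delta=2^{-\rho\nu},\qquad\Lambda=2^{m\nu}\delta=\delta^\theta,\qquad\gamma_j=\tfrac12\,2^{-\theta(\nu-j)/2}\quad(1\le j\le\nu).$$

We build cubes of generations $0,\dots,\nu$, each with an associated interval. Generation $0$ consists of the cube $[\frac14,\frac34]^m$, with the interval $[\Lambda,2\Lambda]$. To pass from generation $j-1$ to generation $j$, divide each cube into $2^m$ equal cubes and shrink each of them about its centre by the factor $1-\gamma_j$. Divide the associated interval into $2^m$ equal parts, and assign one part to each new cube.

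Since $\gamma_j\le\frac12$ and $\sum_j\gamma_j\le C$, the cubes of generation $j$ have side at least $c2^{-j}$. For a cube $Q$, let $Q'$ be its parent and let $t_Q$ be the left endpoint of its interval. Choose $C^\infty$ functions as follows.

- $\chi_0$ is a fixed function, equal to $1$ on the initial cube and supported in $(0,1)^m$.
- For $Q$ of generation $j\ge1$, $\chi_Q$ equals $1$ on $Q$ and is supported in the interior of the cube from which $Q$ was shrunk. Its derivatives of order $i\le k+1$ are bounded by $C(\gamma_j2^{-j})^{-i}$.
- For $Q$ of generation $\nu$, $\beta_Q$ is the rescaling to $Q$ of a fixed function with range $[0,1]$ and support in $(0,1)^m$.

With $\psi(t)=(1-\cos2\pi t)/(4\pi s)$, define

$$a=\Lambda\chi_0+\sum_{j=1}^\nu\ \sum_{Q\text{ of gen. }j}(t_Q-t_{Q'})\chi_Q+\delta\sum_{Q\text{ of gen. }\nu}\beta_Q,\qquad b=\delta\sum_{Q\text{ of gen. }\nu}\psi(\beta_Q).$$

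Within one generation the supports are disjoint. Bounding the Hölder seminorm by interpolation between the derivatives of orders $k$ and $k+1$, we see that the $j$-th term of the double sum has $C^\rho$ norm at most

$$C\Lambda2^{-mj}(\gamma_j2^{-j})^{-\rho}\le C\,2^{-(\rho-m)(\nu-j)/2}.$$

The sums involving $\beta_Q$ have norm at most $C\delta2^{\rho\nu}=C$. Thus $\|(a,b)\|_{C^\rho}\le C$, uniformly in $\nu$.

Let $v(t)=\delta\psi(t/\delta)$ on $[\Lambda,2\Lambda]$, and $v=0$ elsewhere. This function is nonnegative and Lipschitz with constant $1/(2s)$. On a cube $Q$ of generation $\nu$ we have $a=t_Q+\delta\beta_Q$, with $t_Q$ a multiple of $\delta$, and so $b=v(a)$. Outside these cubes $b=0\le v(a)$. The intervals $[t_Q,t_Q+\delta]$ cover $[\Lambda,2\Lambda]$, so the image of $(a,b)$ contains the graph of $v$ over this interval. On at least one third of it, $v''\ge1/(s\delta)$.

Take the least $\nu$ for which $1/\delta>4s^{3/2}\kappa$. Then $\delta\ge c/\kappa$, and (5.1) gives the lower bound $\Lambda/3\ge c\kappa^{-\theta}$.

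ii) Fix an integer $\nu_0$ with $2^{(\rho-m)\nu_0}\ge2$. For $i\ge1$ let $a_i,b_i,v_i,\delta_i,\Lambda_i$ be the objects constructed above with $\nu=i\nu_0$. Set $\sigma_i=1/(2i^2)$ and $\varepsilon_i=\sigma_i^{\rho+1}$. Choose disjoint cubes $x_i+\sigma_i[0,1]^m$ in $[0,1]^m$, and put

$$(a,b)(x)=\sum_{i\ge1}\varepsilon_i\,(a_i,b_i)\!\left(\frac{x-x_i}{\sigma_i}\right),\qquad v(t)=\sum_{i\ge1}\varepsilon_iv_i(t/\varepsilon_i).$$

The $i$-th term of the first series has $C^\rho$ norm at most $C\sigma_i$, so $(a,b)$ is of class $C^\rho$. The intervals $[\varepsilon_i\Lambda_i,2\varepsilon_i\Lambda_i]$ are pairwise disjoint. Hence $v$ is nonnegative and Lipschitz with constant $1/(2s)$, and at every point either $b=0$ or $b=v(a)$. The image of $(a,b)$ contains the graph of $v$ over the $i$-th interval, and $v''\ge1/(s\delta_i)$ on at least one third of that interval.

Take the least $i$ for which $1/\delta_i>4s^{3/2}\kappa$. Then $i\le C\log\kappa$ and $\Lambda_i\ge c\kappa^{-\theta}$. By (5.1) the measure is at least $\varepsilon_i\Lambda_i/3$, which is the stated bound. ♦

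**Remark 5.1:** Neither restriction on $\rho$ in (H) can be removed if a uniform power law is wanted. If $\rho\le m$, apply ii) with a smoothness index slightly larger than $m$: no positive exponent is possible. If $1<\rho<2$, take $a(x)=x_1$ and $b=v(x_1)$, where $v(t)=\delta^\rho\psi(t/\delta)$ and $1/\delta$ is a large integer. The $C^\rho$ norms stay bounded, while $v''\ge\delta^{\rho-2}/s$ on at least one third of $[0,1]$. By (5.1), the worst-case missed measure does not tend to zero.

Combining the upper and lower estimates, we obtain the exact order of the missed part of the frontier. By Remark 2.1, the lower estimate applies equally to any smooth increasing scalarization whose Hessian is at most of order $\mu$ relative to its gradient.

**Corollary 5.1:** Let $s\ge2$, $n\ge s-1$, $\rho\ge2$, $\rho>n-s+2$ and $M\ge2s$, and let $B$ be as in Theorem 5.1. There are $c_1,c_2>0$, independent of $\mu$, such that for every $\mu\ge1$

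$$c_1\,\mu^{-\left(1-\frac{n-s+2}{\rho}\right)}\ \le\ \sup\ \mathcal H^{s-1}(\mathbf F_M\setminus\mathbf R_\mu)\ \le\ c_2\,\mu^{-\left(1-\frac{n-s+2}{\rho}\right)},$$

where the supremum is taken over all problems on $[0,1]^n$ with $\|\varphi\|_{C^\rho}\le B$.

**Proof:** The upper bound is (4.3). The lower bound follows from i) of Theorem 5.1 with $\kappa=2\mu$, since $\mathbf F_{2s}\subset\mathbf F_M$ and $\mathbf R_\mu\subset\mathbf Q_{2\mu}$. ♦
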